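# Characterization of isotropic Gaussian random functions with Lévy's Markov property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lévy's Brownian motion on $\ell^2$ is Markov in every subspace of odd dimension. We ask which isotropic Gaussian random functions, not necessarily stationary, share this property. We answer the question for non-differentiable random functions whose covariance is an elliptic pseudodifferential operator. For these, the Markov property in dimensions 3 and 5 implies it in all higher odd dimensions. It holds exactly when the precision operator in dimension 3 is, up to radial changes of variable and amplitude,
$$(-\Delta+W)^2-2W'/r$$
for a radial potential $W$. The same is true in even dimensions, starting from 2 and 4. Locally every smooth potential occurs: we construct a non-stationary analogue of the Matérn class on $\ell^2$, of any smoothness, whose Schoenberg coefficients are Gamma functions of a Schrödinger operator.

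**Keywords:** isotropy, non-stationary kernels, Markov random fields, Lévy's Brownian motion, Matérn kernels

**2020 MSC:** 33C55, 35J08, 42A82, 60G15, 60G60

## 1 Introduction

By a *kernel* we mean a real, continuous, positive definite kernel. It is *isotropic* if it is invariant under linear isometries. Benning and Schölpple [1, Thm. 2.2], building on Guella and Menegatto [7], proved that the isotropic kernels on $\ell^2$ are exactly the series
$$K(x,y)=\sum_{n=0}^\infty\alpha_n(\|x\|,\|y\|)\,\Big\langle \frac{x}{\|x\|},\frac{y}{\|y\|}\Big\rangle^n .\tag{1}$$
Here the $\alpha_n$ are kernels on $[0,\infty)$, they vanish at the origin for $n\ge1$, and $\sum_n\alpha_n(r,r)$ converges locally uniformly. One such series defines a centered Gaussian random function $\mathbf f$ on every $\mathbb R^d\subset\ell^2$. Positive definiteness passes from each dimension to the lower ones. The following property does not.

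**Definition 1.1 (Markov property).** A kernel on an open set $D\subset\mathbb R^d$ is *Markov* if, for all open $U\Subset D$ and all open $N$ with $\partial U\subset N\subset D$, the restrictions $\mathbf f|_U$ and $\mathbf f|_{D\setminus U}$ are conditionally independent given $\mathbf f|_N$.

Lévy conjectured, and McKean [11] and Molchan [12] proved, that the kernel $\frac12(\|x\|+\|y\|-\|x-y\|)$ is Markov in every odd dimension. The other examples we know of are listed in the first three rows of Table 1. They are stationary, or have stationary increments, on a space of constant curvature, and their Markov property comes from a polynomial in the Laplacian. The class (1) is much larger and has no distinguished Laplacian. We therefore ask:

> *Does Lévy's phenomenon need stationarity? If not, which isotropic kernels exhibit it?*

**Table 1.** Kernels that are Markov in all odd dimensions.

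| Kernel | Precision operator for $d=3$ | Source |
|---|---|---|
| Lévy's Brownian motion | $\Delta^2$ | [11, 12] |
| $\exp(-c\Vert x-y\Vert)$ | $(c^2-\Delta)^2$ | [16, 18] |
| Lévy fields in constant curvature | polynomial in the Laplace–Beltrami operator | [13] |
| $K_{1/2,V}$ | $(-\Delta+W)^2-2W'/r$ | Theorems 2.1 and 3.1 |

We work under an ellipticity assumption.

**Definition 1.2 (Regular kernels and Green kernels).** Let $K$ be a kernel on $D\subset\mathbb R^d$, and let $G\varphi=\int K(x,\cdot)\varphi(x)\,dx$.

- $K$ is *regular of order* $m>d/2$ if $G$ is a classical elliptic pseudodifferential operator of order $-2m$.
- $K$ is a *Green kernel* of a differential operator $L$ with smooth coefficients if $GL\varphi=\varphi$ for all $\varphi\in C_c^\infty(D)$.

No boundary conditions are imposed. The next lemma is a version of results of Pitt [16] and Künsch [8]. We include a proof in Appendix A.

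**Lemma 1.3.** *Let $m>d/2$. A kernel is Markov and regular of order $m$ if and only if $m\in\mathbb N$ and it is a Green kernel of an elliptic differential operator $L$ of order $2m$. This precision operator $L$ is unique, symmetric and nonnegative.*

Two further ingredients are known. Dimension walks for Gegenbauer coefficients are a standard tool, see Gneiting [6]. For zero potential, the product (2) below is the formula for the conformal powers of the Laplacian on a cylinder, see Branson [2], and the Gamma quotient (12) is the reciprocal of its fractional version, see DelaTorre and González [4, Thm. 1.1]. Restrictions and spherical decompositions of the corresponding random functions are treated by Lodhia, Sheffield, Sun and Watson [10]. Our contribution is that a potential can be inserted consistently in all dimensions and that, for non-differentiable random functions, nothing else is possible.

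**Outline.** Section 2 states the characterization and Section 3 the construction. Section 4 gives examples, one of which shows that two dimensions no longer suffice for smoother kernels. Section 5 applies the results to the SPDE approach of spatial statistics. The main results are proved in Appendix A.

## 2 Characterization of isotropic Markov kernels

The problem is local in the radius, so we consider kernels on a *shell* $\{x\in\ell^2:\|x\|\in I\}$, where $I\subset(0,\infty)$ is an open interval. A property holds *in dimension $d$* if it holds for the restriction to $\mathbb R^d$.

Two isotropic kernels are *radially equivalent* if
$$\tilde K(x,y)=h(\|x\|)\,h(\|y\|)\,K\Big(\phi(\|x\|)\frac{x}{\|x\|},\ \phi(\|y\|)\frac{y}{\|y\|}\Big)$$
for a smooth $h>0$ and a diffeomorphism $\phi$ of intervals. This preserves regularity and the Markov property in each dimension.

Write $x=rv$ with $r=e^\tau$ and $v\in\mathbb S^{d-1}$, and let $\lambda=(d-2)/2$. The operator $\mathcal N=(\lambda^2-\Delta_{\mathbb S})^{1/2}$ acts on spherical harmonics of degree $n$ as multiplication by $\nu=n+\lambda$. For a smooth function $W(r)$ put
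$$V(\tau)=e^{2\tau}W(e^\tau),\qquad A=-\partial_\tau^2+V,$$
and define
$$p_m(a,\nu)=\prod_{j=1}^m\big(a+(\nu+2j-m-1)^2\big),\qquad L_{m,W}=r^{-m-d/2}\,p_m(A,\mathcal N)\,r^{-m+d/2}.\tag{2}$$
Since $p_m$ is even in $\nu$, the operator $L_{m,W}$ is a differential operator. Its principal part is $(-\Delta)^m$, and
$$L_{1,W}=-\Delta+W,\qquad L_{2,W}=(-\Delta+W)^2-\frac{2W'(r)}{r}.\tag{3}$$
The first identity is the polar form of the Laplacian. The second follows from the first, because $X=A+\nu^2$ satisfies
$$(rXr^{-1})(r^{-1}Xr)=(X-1+2\partial_\tau)(X-1-2\partial_\tau)=p_2(A,\nu)+2V'-4V,$$
and $2V'-4V=2r^3W'$.

**Theorem 2.1 (Characterization).** *Let $d\in\{2,3\}$. Let $K$ be an isotropic kernel on a shell in $\ell^2$ that is regular of order $2$ in dimension $d$. The following are equivalent.*

1. *$K$ is Markov in dimensions $d$ and $d+2$.*
2. *$K$ is Markov in dimension $d+2k$ for every $k\ge0$.*
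3. *$K$ is radially equivalent to a kernel which, in dimension $d$, is a Green kernel of $(-\Delta+W)^2-2W'/r$ for some smooth $W$.*
4. *$K$ is radially equivalent to a kernel which, for some smooth $W$ and every $k\ge0$, is in dimension $d+2k$ a Green kernel of a positive multiple of $L_{2+k,W}$.*

The proof writes the precision operator in dimension $d$ as $p_2(E,\mathcal N)+R$, with ordinary differential operators $E$ and $R$ in the radius. Two dimensions higher, the only nonlocal term of the precision operator is $R(E+\mathcal N^2)^{-1}R$. The Markov property then forces $R=0$.

**Remark 2.2 (The order).** By Lemma 1.3, a regular Markov kernel in dimension 2 or 3 has integer order $m\ge2$. Its reproducing kernel Hilbert space is locally the Sobolev space $H^m$. So $m=2$ is exactly the case in which $\mathbf f$ is not mean-square differentiable. For $d=3$ this is the roughness of Lévy's Brownian motion.

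**Remark 2.3 (The potential is an invariant).** A radial equivalence between two normal forms gives $p_2(\tilde A,\nu)=w\,Tp_2(A,\nu)T^{-1}w$, where $T$ is a unitary change of variable and $w>0$ is a function. The coefficient of $\nu^4$ gives $w=1$, and that of $\nu^2$ gives $\tilde A=TAT^{-1}$. Hence $V$ is unique up to $\tau\mapsto\pm\tau+c$.

## 3 Construction from a potential

Fix a smoothness parameter $\eta>0$. We call $V\in C^\infty(\mathbb R)$ *admissible* if it is bounded below and the self-adjoint operator $A=-\partial_\tau^2+V$ on $L^2(\mathbb R)$ satisfies
$$\inf\operatorname{spec}A>-\operatorname{dist}(\eta,\mathbb N_0)^2 .$$
If $\eta$ is not an integer, every smooth $W\ge0$ on $(0,\infty)$ gives an admissible $V$. Put
$$z_n^\pm=\frac{n-\eta\pm\sqrt{-a}}2,\qquad \gamma_n(a)=\frac{2^n}{n!}\,\Gamma(z_n^+)\Gamma(z_n^-),\qquad F(a,t)=\sum_{n=0}^\infty\gamma_n(a)t^n .\tag{4}$$
We write $g(A)(\tau,\sigma)$ for the integral kernel of an operator $g(A)$.

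**Theorem 3.1 (Non-stationary Matérn kernels).** *Let $\eta>0$ and let $V$ be admissible.*

1. *The functions*
$$\alpha_n(r,s)=(rs)^\eta\,\gamma_n(A)(\log r,\log s),$$
*extended by zero to $rs=0$, define by (1) an isotropic kernel $K_{\eta,V}$ on $\ell^2$.*
2. *Let $d\ge1$ be such that $m=\eta+d/2$ is an integer. Then $K_{\eta,V}$ is Markov on all of $\mathbb R^d$. On $\mathbb R^d\setminus\{0\}$ it is a Green kernel of a positive multiple of $L_{m,W}$.*

Thus $K_{\eta,V}$ is Markov in all odd dimensions if $\eta\in\frac12+\mathbb N_0$, and in all even dimensions if $\eta\in\mathbb N$.

A precision operator determines its Green kernels only up to boundary effects. Apart from these, the construction gives all kernels in Theorem 2.1.

**Corollary 3.2.** *Let $K$ satisfy the conditions of Theorem 2.1 and let $\eta=2-d/2$. Near any given radius, $K$ is radially equivalent to $K_{\eta,V}+S$, where $V$ is admissible and $S$ is smooth in every finite dimension. Every smooth potential arises locally in this way.*

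## 4 Examples of isotropic Markov kernels

### 4.1 Classical kernels

**Example 4.1 (Zero potential).** For $\mu>0$, the Fourier multiplier $|\Gamma(\frac{\mu+i\xi}2)|^2$ is convolution with $2\Gamma(\mu)(2\cosh\tau)^{-\mu}$. For $-1<\mu<0$, a contour shift subtracts $4\Gamma(\mu)\cosh\mu\tau$. For $0<\eta<1$, the binomial series therefore gives
$$K_{\eta,0}(x,y)=-2\Gamma(-\eta)\big(\|x\|^{2\eta}+\|y\|^{2\eta}-\|x-y\|^{2\eta}\big).$$
In particular, $K_{1/2,0}/(8\sqrt\pi)$ is Lévy's kernel.

**Example 4.2 (Exponential kernels).** By (3), the kernel $e^{-c\|x-y\|}$ has the potential $V=c^2e^{2\tau}$.

Let $\rho$ be the hyperbolic distance on the Poincaré ball. For $c>0$, the kernel $e^{-c\rho}$ is positive definite in all dimensions [5]. In dimension 3 it is a Green kernel of a multiple of $(c^2-\Delta_{\mathbb H})^2-4c^2$ with respect to hyperbolic volume. With $w=|\sinh\tau|$, the operator $-\Delta_{\mathbb H}$ is conjugate to $w(\mathcal N^2-\partial_\tau^2)w+\frac34$. Expanding both sides shows that
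$$\big(w(\nu^2-\partial_\tau^2)w+\tfrac34+c^2\big)^2-4c^2=w^2p_2(A,\nu)\,w^2\qquad\text{for}\quad V=\frac{c^2-1/4}{\sinh^2\tau}.$$

### 4.2 Kernels without stationarity

**Example 4.3 (Extending Gauss–Markov processes).** For $\eta=\frac12$, formula (12) below gives $F(a,1)=8\sqrt\pi/(a+\frac14)$. On each ray, $K_{1/2,V}/(8\sqrt\pi)$ is therefore a Green kernel of $-\partial_r^2+W$. For every smooth $W\ge0$, Theorem 3.1 extends this Gauss–Markov process to $\ell^2$ in the way that Lévy's Brownian motion extends the Wiener process.

**Example 4.4 (Harmonic oscillator).** Let
$$K(x,y)=\int_0^\infty\exp\Big(\frac{\langle x,y\rangle}{\sinh2u}-\frac{\|x\|^2+\|y\|^2}{2\tanh2u}\Big)\frac{du}{\sqrt{\sinh 2u}} .$$
The integrand is positive definite on $\ell^2$. Let $M=-\Delta+\|x\|^2$. By Mehler's formula, the covariance operator in dimension $2m-1$ is a multiple of
$$\int_0^\infty(\sinh2u)^{m-1}e^{-uM}du=2^{m-1}(m-1)!\prod_{j=1}^m\big(M+4j-2m-2\big)^{-1}.$$
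So $K$ is Markov in every odd dimension. For $d=3$ the precision operator is a multiple of $M^2-4$, which is (3) with $W=r^2$. By Remark 2.3, $K$ is not radially equivalent to Lévy's kernel or to a kernel of Example 4.2.

### 4.3 Smoother kernels

The restriction to order 2 cannot be dropped from Theorem 2.1.

**Proposition 4.5.** *There is an isotropic kernel on $\ell^2\setminus\{0\}$, regular of order $3$ in dimension $3$, that is Markov in dimensions $3$ and $5$ but not in dimension $7$.*

For orders $m\ge3$, we do not know whether the Markov property in *all* dimensions $d+2k$ forces the operators $L_{m+k,W}$.

## 5 Application: Non-stationary SPDE models

Lindgren, Rue and Lindström [9] obtain non-stationary Markov models by letting the coefficient $W$ vary in the equation $(-\Delta+W)\mathbf f=\text{white noise}$. For constant $W>0$, the stationary solution in dimension 2 or 3 is a section of a Markov random function two dimensions higher. Any radial variation of $W$ destroys this property.

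**Theorem 5.1.** *Let $d\in\{2,3\}$, and let $W$ and $q$ be smooth functions of the radius. Let $K$ be an isotropic kernel on a shell in $\mathbb R^{d+2}$ whose restriction to $\mathbb R^d$ is a Green kernel of $(-\Delta+W)^2+q$. Then $K$ is Markov in dimension $d+2$ if and only if $q=-2W'/r$. For $q=0$, this means that $W$ is constant.*

*Proof.* By (3), the operator in cylinder coordinates is $p_2(A,\mathcal N)+R$ with $R=2r^3W'+r^4q$. If $K$ is Markov in dimension $d+2$, then $R=0$ by Lemma A.4. The converse follows from Lemmas A.3 and 1.3. ∎

## A Proofs

### A.1 Foundations

We use the standard pseudodifferential calculus [17], and write $\mathcal H$ for the reproducing kernel Hilbert space of $K$.

**Lemma A.1 (Splitting criterion, cf. [8, 16]).** *$K$ is Markov if and only if the following holds for all open $U\Subset D$: whenever $u\in\mathcal H$ vanishes near $\partial U$, the function $u1_U$ belongs to $\mathcal H$ and is orthogonal to $u-u1_U$.*

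*Proof.* The conditional covariance given $\mathbf f|_N$ is the reproducing kernel of $\{u\in\mathcal H:u|_N=0\}$. It vanishes on $U\times(D\setminus U)$ exactly when this space is the orthogonal sum of its elements vanishing off $U$ and its elements vanishing on $U$. ∎

*Proof of Lemma 1.3.* **Green kernels are regular and Markov.** For a test function $\varphi$ we have $\varphi=GL\varphi\in\mathcal H$ and
$$\langle u,\varphi\rangle_{\mathcal H}=\int u\,L\varphi\qquad(u\in\mathcal H).\tag{5}$$
So $L$ is unique, symmetric and nonnegative, and $H^m_c(D)\subset\mathcal H$. By (5), every $u\in\mathcal H$ has $Lu\in H^{-m}_{\rm loc}$, and hence $u\in H^m_{\rm loc}$.

If $u$ vanishes near $\partial U$, then $u1_U$ is a limit in $H^m_c$, and so in $\mathcal H$, of test functions supported in $U$. These are orthogonal to $u-u1_U$ by (5). Thus $K$ is Markov.

Let $Q$ be a properly supported parametrix, with $LQ=1+R_1$ and $QL=1+R_2$. We have $GL=1$ and, by transposition, $LG=1$. Hence $Q=G+GR_1=G+R_2G$, and $G-Q=-QR_1+R_2GR_1$ is smoothing. Thus $K$ is regular.

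**Regular Markov kernels are Green kernels.** Let $\Omega\subset D$ be a closed ball around a given point. Let $\mathcal X$ be the space of $\psi\in H^{-m}(\mathbb R^d)$ supported in $\Omega$. Gårding's inequality gives
$$\langle G\psi,\psi\rangle\ge c\|\psi\|_{-m}^2-C\|\psi\|_{-m-1}^2\qquad(\psi\in\mathcal X),$$
so this nonnegative form has a finite-dimensional null space. A null vector satisfies $G\psi=0$ on $D$ by Cauchy–Schwarz, and is therefore smooth. The null spaces thus decrease to $\{0\}$ as $\Omega$ shrinks, and they vanish for small $\Omega$. For such $\Omega$, Rellich's theorem shows that the form is equivalent to $\|\psi\|^2_{-m}$.

Point masses span a dense subspace of $\mathcal X$, since $m>d/2$. So the reproducing kernel space of $K|_{\Omega\times\Omega}$ is the dual $H^m(\Omega)$ of $\mathcal X$. For $\varphi\in C_c^\infty(\operatorname{int}\Omega)$, let $L\varphi\in\mathcal X$ represent the inner product with $\varphi$ in this space. Then $GL\varphi=\varphi$ on $\Omega$.

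The splitting criterion for $\mathbf f|_\Omega$ shows that $\varphi$ is orthogonal to every smooth function vanishing near $\operatorname{supp}\varphi$. So $\operatorname{supp}L\varphi\subset\operatorname{supp}\varphi$, and $L\varphi$ is smooth by ellipticity. By Peetre's theorem [15], a linear map on test functions that does not enlarge supports is a differential operator with smooth coefficients.

Choose an open $U$ with $\operatorname{supp}\varphi\subset U\Subset\operatorname{int}\Omega$. The function $u=GL\varphi\in\mathcal H$ vanishes near $\partial U$, so
$$\|u-u1_U\|_{\mathcal H}^2=\langle u-u1_U,u\rangle_{\mathcal H}=\int(u-u1_U)L\varphi=0 .$$
Hence $GL\varphi=\varphi$ on all of $D$. The full symbol of $L$ is therefore inverse to that of $G$. So $L$ is elliptic of order $2m$, and this order is an even integer because the principal symbol is positive. The local operators agree on overlaps, and a partition of unity finishes the proof. ∎

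**Cylinder coordinates.** From now on an isotropic kernel is a function $k(\tau,\sigma,t)$, where $\tau,\sigma$ are logarithmic radii in an interval $J$ and $t$ is the cosine of the angle. On $J\times\mathbb S^{d-1}$ we use the measure $d\tau\,dv$, with $dv$ the uniform probability measure. Since $dx$ is a multiple of $r^d\,d\tau\,dv$, for $\eta=m-d/2$ we have, up to a positive constant depending only on $d$,
$$(rs)^\eta k\text{ is a Green kernel of }L_{m,W}\iff k\text{ is a Green kernel of }p_m(A,\mathcal N).\tag{6}$$
The exponent $\eta$ does not change when $(m,d)$ is replaced by $(m+1,d+2)$.

Let $Z_n^d=\frac{n+\lambda}{\lambda}C_n^\lambda$ be the reproducing kernel of the spherical harmonics of degree $n$, with the usual limit for $d=2$. By [7], in dimension $d\ge2$ we have
$$k(\tau,\sigma,t)=\sum_{n=0}^\infty G^d_{n+\lambda}(\tau,\sigma)\,Z_n^d(t),$$
uniformly in $t$, with kernels $G^d_\nu$ on $J$. We use the same letter for these *radial kernels* and for their integral operators. The operator with kernel $k$ acts on $\varphi(\tau)Y(v)$, for $Y$ harmonic of degree $n$, as $G^d_{n+\lambda}$. Such products span a dense space of test functions. So $k$ is a Green kernel of a differential operator $P(\mathcal N)$ exactly when $G^d_\nu P(\nu)=1$ on $C_c^\infty(J)$ for all $\nu\in\lambda+\mathbb N_0$.

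Define
$$(\delta G)_\nu=\frac{G_{\nu-1}-G_{\nu+1}}{4\nu}.$$

**Lemma A.2.** *Let $d\ge2$.*

1. *If $k$ is a kernel in dimension $d+2$, then $G^{d+2}_\nu=2d\,(\delta G^d)_\nu$ for $\nu\in\lambda+1+\mathbb N_0$.*
2. *If $k$ is Markov in dimension $d$, then every $G_\nu^d$ is Markov on $J$.*

*Proof.* For the first claim, insert $Z_n^d=C_n^{\lambda+1}-C_{n-2}^{\lambda+1}$ [14, §18.9] and use the orthogonality of the $C_n^{\lambda+1}$.

For the second, let $Y_{n,i}$ be a real orthonormal basis of spherical harmonics. As in [1, Thm. 5.1], the processes $\mathbf g_{n,i}(\tau)=\int\mathbf f(\tau,v)Y_{n,i}(v)\,dv$ are independent, with covariances $G^d_{n+\lambda}$. Their values on $N\subset J$ generate $\mathbf f$ on $N\times\mathbb S^{d-1}$. Conditioning $\mathbf g_{n,i}$ on the latter is thus the same as conditioning it on $\mathbf g_{n,i}|_N$. Now apply Definition 1.1 to $U\times\mathbb S^{d-1}$. ∎

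### A.2 Section 2: Characterization

**Lemma A.3 (Lifting).** *Let $d\ge2$ and let $k$ be an isotropic kernel in dimension $d+2$. If $k$ is a Green kernel of $p_m(A,\mathcal N)$ in dimension $d$, then it is a Green kernel of $p_{m+1}(A,\mathcal N)/(2dm)$ in dimension $d+2$.*

*Proof.* By (2),
$$p_{m+1}(A,\nu)=p_m(A,\nu-1)\big(A+(\nu+m)^2\big)=p_m(A,\nu+1)\big(A+(\nu-m)^2\big).$$
On test functions it follows that
$$(G^d_{\nu-1}-G^d_{\nu+1})\,p_{m+1}(A,\nu)=(\nu+m)^2-(\nu-m)^2=4m\nu .$$
Lemma A.2 gives the claim. ∎

In one variable we identify operators, modulo smoothing operators, with their full symbols. The symbols that occur are formal series $\sum_{i\le i_0}a_i(\tau)\partial_\tau^i$ with smooth coefficients. Leading coefficients multiply under composition, and a series with nowhere vanishing leading coefficient is invertible.

**Lemma A.4 (Obstruction).** *Let $d\in\{2,3\}$ and let $k$ be an isotropic kernel in dimension $d+2$. Suppose that in dimension $d$ it is a Green kernel of an elliptic operator $p_2(E,\mathcal N)+R$. Here $E$ and $R$ are differential operators on $J$, $E$ has order $2$ with nowhere vanishing leading coefficient, and $R$ has order at most $4$. If $k$ is Markov in dimension $d+2$, then $R=0$.*

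*Proof.* Fix $\nu\in\lambda+1+\mathbb N_0$, and put
$$X=E+\nu^2,\qquad P_\pm=p_2(E,\nu\pm1)+R=X(X+4\pm4\nu)+R .$$
Then $P_+-P_-=8\nu X$. By Lemma 1.3 in one variable, $G^d_{\nu\pm1}$ has symbol $P_\pm^{-1}$. So $(\delta G^d)_\nu$ has symbol
$$\frac{P_-^{-1}-P_+^{-1}}{4\nu}=2P_-^{-1}XP_+^{-1},$$
and is regular of order 3. It is Markov by Lemma A.2. By Lemma 1.3, its inverse symbol is a differential operator. Twice this inverse equals
$$P_+X^{-1}P_-=(X+4+4\nu)P_-+R(X+4-4\nu)+RX^{-1}R .$$
Therefore
$$RX^{-1}R=\sum_{j\ge0}(-\nu^2)^j\,RE^{-j-1}R\tag{7}$$
contains no negative powers of $\partial_\tau$.

The $j$-th term of (7) has order at most $6-2j$. So the coefficient of each negative power is a polynomial in $\nu^2$. It vanishes for infinitely many $\nu$, and hence identically. Thus no $RE^{-j-1}R$ contains negative powers.

Since $RE^{-5}R$ has negative order, it is zero. If $R\neq0$, there is a subinterval on which $R$ has a nowhere vanishing leading coefficient. There $RE^{-5}R\ne0$, which is a contradiction. ∎

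*Proof of Theorem 2.1.* The implication 3 ⇒ 4 follows from (6) and Lemma A.3. The implication 4 ⇒ 2 is Lemma 1.3, and 2 ⇒ 1 is trivial. We prove 1 ⇒ 3.

**Step 1: The operator in dimension $d$.** By Lemma 1.3, the kernel is, in cylinder coordinates, a Green kernel of a real symmetric operator of order 4 with positive principal symbol. This operator is unique, and hence $O(d)$-invariant. The $O(d)$-invariant differential operators on the sphere are the polynomials in $\Delta_{\mathbb S}$. So the operator is $P(\mathcal N)$ with
$$P(\nu)=h^2\nu^4+B\nu^2+C .$$
Here $h>0$ is a smooth function, and $B$ and $C$ are symmetric differential operators on $J$ of orders at most 2 and 4.

Multiplying the kernel by $h(\tau)h(\sigma)$ replaces $P$ by $h^{-1}Ph^{-1}$, so we may assume $h=1$. Write $b(\tau)\xi^2$ and $c(\tau)\xi^4$ for the top-order symbols of $B$ and $C$. Then $c>0$.

**Step 2: $b>0$.** Modulo terms of order $-10$, the symbol of $G^d_\nu$ is
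$$C^{-1}-\nu^2C^{-1}BC^{-1}+\nu^4\big(C^{-1}BC^{-1}BC^{-1}-C^{-2}\big).$$
We have $\delta1=0$, $\delta\nu^2=-1$ and $\delta^2\nu^4=2$. So the top-order symbols of $\delta G^d$ and $\delta^2G^d$ are
$$\frac{b}{c^2}\,\xi^{-6}\qquad\text{and}\qquad\frac{2(b^2-c)}{c^3}\,\xi^{-8}.$$
By Lemma A.2 these operators are positive multiples of radial kernels in dimensions $d+2$ and $d+4$, so both symbols are nonnegative. Hence $b\ge\sqrt c>0$.

**Step 3: Normal form.** Put $E=B/2+1$ and $R=C-(E+1)^2$. Since
$$p_2(E,\nu)=\nu^4+(2E-2)\nu^2+(E+1)^2,$$
we have $P(\nu)=p_2(E,\nu)+R$. Lemma A.4 gives $R=0$.

As $E$ is real and symmetric, $E=-\partial_\tau e\,\partial_\tau+e_0$ with $e=b/2>0$ and a smooth function $e_0$. Put $\tilde\tau=\int e^{-1/2}d\tau$. The Liouville transformation $(T\varphi)(\tilde\tau)=e(\tau)^{1/4}\varphi(\tau)$ is unitary, and $TET^{-1}=-\partial_{\tilde\tau}^2+V=A$ for a smooth $V$. Conjugating the covariance operator by $T$ is a radial equivalence, and it produces a Green kernel of $p_2(A,\mathcal N)$. By (6) and (3), assertion 3 follows. ∎

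### A.3 Section 3: Construction

*Proof of Theorem 3.1.* **Step 1: The scalar series.** Let $a>-\operatorname{dist}(\eta,\mathbb N_0)^2$. If $a>0$, the numbers $z_n^\pm$ are nonreal and conjugate. If $a\le0$, they are real, and the closed interval between them contains no pole of $\Gamma$. In both cases $\gamma_n(a)>0$.

We use two classical identities [14, 18.18.17 and 15.4.20]. The first is
$$\frac{(2t)^l}{l!}=\sum_{n+2j=l}\frac{\Gamma(d/2)}{j!\,\Gamma(n+j+d/2)}\,Z_n^d(t).\tag{8}$$
It also holds for $d=1$ and $t=\pm1$, if we put $Z_0^1=1$, $Z^1_1=t$ and $Z_n^1=0$ for $n\ge2$. In that dimension $\Delta_{\mathbb S}=0$ and $\mathcal N^2=\frac14$. The second identity is Gauss's sum, valid for $c-z^+-z^->0$:
$$\sum_{j\ge0}\frac{\Gamma(z^++j)\Gamma(z^-+j)}{j!\,\Gamma(c+j)}=\frac{\Gamma(z^+)\Gamma(z^-)\Gamma(c-z^+-z^-)}{\Gamma(c-z^+)\Gamma(c-z^-)}.\tag{9}$$

Let $d\ge1$ be arbitrary and $m=\eta+d/2$. For $c=n+d/2$ we have
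$$z^\pm_{n+2j}=z_n^\pm+j,\qquad c-z_n^+-z_n^-=m,\qquad c-z_n^\pm=z_n^\mp+m .\tag{10}$$
Inserting (8) into (4) and using (9) and (10) gives
$$F(a,t)=\sum_n g_n^d(a)Z_n^d(t),\tag{11}$$
$$g_n^d(a)=\Gamma(d/2)\Gamma(m)\frac{\Gamma(z_n^+)\Gamma(z_n^-)}{\Gamma(z_n^++m)\Gamma(z_n^-+m)}.\tag{12}$$
For $t=1$ all terms are nonnegative, and the case $d=1$ shows that $F(a,1)=g_0^1(a)+g_1^1(a)$ is finite. This justifies the rearrangement for all $t$.

Choose $\beta$ with $V+\beta\ge1$, and let $\theta=\min(1,\eta+\frac12)$. Stirling's formula, applied to $g_0^1+g_1^1$, gives
$$F(a,1)\le C(a+\beta)^{-\theta}\qquad(a\in\operatorname{spec}A).\tag{13}$$
If $m$ is an integer, then
$$g_n^d(a)=\frac{4^m\Gamma(d/2)\Gamma(m)}{\prod_{j=0}^{m-1}\big(a+(n-\eta+2j)^2\big)}=\frac{4^m\Gamma(d/2)\Gamma(m)}{p_m(a,n+\lambda)}.\tag{14}$$

**Step 2: The kernel on $\ell^2$.** As forms, $A+\beta\ge1-\partial_\tau^2$. The power $\theta\le1$ is operator monotone, so $(A+\beta)^{-\theta/2}$ maps $L^2$ boundedly into $H^\theta(\mathbb R)$. Since $\theta>\frac12$, there is a bounded, norm-continuous family $e_\tau\in L^2$ with
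$$\big((A+\beta)^{-\theta/2}\psi\big)(\tau)=\langle\psi,e_\tau\rangle .$$
If $g$ is a real Borel function and $\tilde g(a)=(a+\beta)^\theta g(a)$ is bounded on the spectrum, then $g(A)$ has the bounded continuous integral kernel
$$g(A)(\tau,\sigma)=\langle\tilde g(A)e_\tau,e_\sigma\rangle .$$
It is positive definite if $g\ge0$.

By (13), this applies to $\gamma_n$, $g_n^d$ and $F(\cdot,t)$. By dominated convergence for the spectral measures, the series (4) and (11) hold for the corresponding kernels.

So the $\alpha_n$ are kernels on $[0,\infty)$ that vanish at the origin. The sum
$$\sum_n\alpha_n(r,r)=r^{2\eta}F(A,1)(\log r,\log r)$$
is continuous on $[0,\infty)$, so it converges locally uniformly by Dini's theorem. The characterization (1) now gives assertion 1.

**Step 3: The precision operator.** Let $m$ be an integer, and let $k=(rs)^{-\eta}K_{\eta,V}$ on the cylinder $\mathbb R\times\mathbb S^{d-1}$. Consider the self-adjoint operators
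$$\Pi=p_m(A,\mathcal N),\qquad M=A+\beta-\Delta_{\mathbb S}\ge1 .$$
By admissibility, each factor in (14) is comparable to $a+\beta+n(n+d-2)$ on the joint spectrum. So $\Pi$ is comparable to $M^m$.

By (11) and (14), $k$ is the integral kernel of a positive multiple of $\Pi^{-1}$. With (6), this proves the statement on Green kernels. It also shows that the reproducing kernel space of $k$ is
$$\operatorname{dom}\Pi^{1/2}=\operatorname{dom}M^{m/2},$$
with a multiple of the form of $\Pi$ as inner product. Indeed, the functions $\Pi^{-1}(\varphi\otimes Y)$ span a dense subspace of both spaces, and the norms agree there.

**Step 4: The Markov property on $\mathbb R^d$.** Every element of $\mathcal H$ vanishes at the origin. We may therefore check Lemma A.1 on the cylinder, where $U$ need not be relatively compact.

A Schrödinger operator on a complete manifold whose potential is smooth and bounded below is essentially self-adjoint on test functions [3]. So $u\in\operatorname{dom}M^{m/2}$ means the following.

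- The distributions $M^ju$ lie in $L^2$ for $j\le m/2$.
- If $m$ is odd, then $w=M^{(m-1)/2}u$ also satisfies $w\in H^1$ and $|V|^{1/2}w\in L^2$.

Suppose such a $u$ vanishes near $\partial U$. Then $\mathcal D(u1_U)=1_U\mathcal Du$ for every differential operator $\mathcal D$. Hence $u1_U$ satisfies the same conditions.

The operator $\Pi$ is a polynomial of degree $m$ in the commuting operators $M$ and $\Delta_{\mathbb S}$. Its form at $(u_1,u_2)$ is thus a linear combination of terms $\mathfrak q(\mathcal D_1u_1,\mathcal D_2u_2)$. Here the $\mathcal D_i$ are monomials of degree at most $\lfloor m/2\rfloor$, and $\mathfrak q$ is the $L^2$ inner product or, for odd $m$, the form of $M$ or of $-\Delta_{\mathbb S}$. Each term is an integral of pointwise products of derivatives, so it vanishes for $u_1=u1_U$ and $u_2=u-u1_U$. Lemma A.1 applies. ∎

*Proof of Corollary 3.2.* Given a smooth potential near $\tau_0$, choose $V$ that agrees with it near $\tau_0$ and satisfies $V-1\in C_c^\infty(\mathbb R)$ and $\|V-1\|_{L^1}\le1$. From $\|u\|_\infty^2\le\frac12\|u\|_{H^1}^2$ we get $A\ge\frac12$. So $V$ is admissible, which proves the last claim.

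Apply this to the potential given by Theorem 2.1. After a radial equivalence, $K$ and $K_{\eta,V}$ are Green kernels of the same operator on a thin shell in dimension $d$. By Lemma A.3, they are Green kernels of a common operator $L$ in each dimension $d+2k$. Their difference is annihilated by the elliptic operator $L_x+L_y$, so it is smooth. ∎

### A.4 Section 4: Smoother kernels

*Proof of Proposition 4.5.* Take $\eta=\frac12$ and $V\equiv4$, so that $\operatorname{spec}A=[4,\infty)$. Regard functions of $t$ as zonal functions on $\mathbb S^2$. With $c=a-\frac{11}4>1$, define
$$\tilde F(a,\cdot)=(c-\Delta_{\mathbb S^2})^{-1}F(a,\cdot).$$
We have
$$(c-\Delta_{\mathbb S^2})t^n=\big(c+n(n+1)\big)t^n-n(n-1)t^{n-2}.$$
By induction, $(c-\Delta_{\mathbb S^2})^{-1}t^n$ is a polynomial with nonnegative coefficients whose sum is at most $1/c$. So $\tilde F(a,\cdot)$ is a power series with nonnegative coefficients, and it satisfies (13). As in Step 2 above, $\tilde F(A,t)(\tau,\sigma)$ is an isotropic kernel on $\ell^2\setminus\{0\}$.

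Its radial kernels are Fourier multipliers, given by functions of $a=\xi^2+4$. Put $X_j=a+(\nu+j)^2$ and $Y_j=X_j-3$. We use (14), Lemma A.2 and the identity
$$X_2Y_1-X_{-2}Y_{-1}=12\nu X_0 .$$
Up to positive constants, the multipliers in dimensions 3, 5 and 7 are
$$\frac1{X_{-1}X_1Y_0},\qquad\frac1{X_{-2}X_2Y_{-1}Y_1},\qquad\frac1{4\nu Y_0}\Big(\frac1{X_{-3}X_1Y_{-2}}-\frac1{X_{-1}X_3Y_2}\Big).$$
The first two denominators are even in $\nu$ and define elliptic differential operators of orders 6 and 8. By Lemma 1.3, the kernel is regular and Markov in dimensions 3 and 5.

The third multiplier is asymptotic to $4a^{-5}$ as $a\to\infty$. Suppose the kernel were Markov in dimension 7. By Lemmas A.2 and 1.3, the reciprocal of this multiplier would agree with a polynomial to all orders at infinity. Being rational, it would then be a polynomial of degree 5 in $a$. But for large $\nu$ the multiplier has six distinct poles, at the zeros of $X_{\pm1}$, $X_{\pm3}$ and $Y_{\pm2}$. This is a contradiction. ∎
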